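# On the Long-Run Value of Noisy zs-POSGs

Claude

*Autonomous unpublished manuscript*

### Abstract

*Dynamic programming for zero-sum partially observable stochastic games (zs-POSGs) must look further and further ahead as the discount factor approaches 1. When observations are public, noise removes this difficulty: if all transition probabilities are positive, then the long-run value (i) exists, (ii) is independent of the initial belief, and (iii) can be approximated. We prove that all three statements fail when observations are private, even if actions are public. The proof builds a game with strictly positive dynamics whose value follows the output of a given Turing machine at every horizon. The state forgets its past exponentially fast, but one player can store a bit forever in the two private histories, whatever her opponent does.*

### Keywords

POSG; partially observable stochastic game; limit value; ergodicity; undecidability; reliable computation.

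## 1 Introduction

Buffet et al. [3] showed that Bellman's optimality principle applies to zs-POSGs if one plans over *occupancy states*, *i.e.*, distributions over the state and both private histories. Their planning depth and their Lipschitz constants diverge as the discount factor $\gamma$ tends to 1. They suggest compressing occupancy states, or working with a bounded number of beliefs.

Behind these suggestions lies the question of whether the distant past can be forgotten. Absorbing states obviously prevent this, so the question concerns games that mix. Consider the strongest form of mixing: every next state and every pair of observations has positive probability, whatever the current state and actions. With public actions and observations, Chatterjee et al. [5] proved that the long-run value then exists, ignores the initial belief, and is approximable.

This paper settles the question for private observations, in the negative. We keep positive dynamics and public actions, and take rewards in $\{0,1\}$. For every $\epsilon>0$:

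1. there is a game whose long-run value is at most $\epsilon$ from one initial state and at least $1-\epsilon$ from another;
2. there is a game whose normalized value oscillates forever between $\epsilon$ and $1-\epsilon$; and
3. no algorithm separates games of long-run value at most $\epsilon$ from those of long-run value at least $1-\epsilon$.

In these games, each player's belief over the state forgets its initialization at a geometric rate. The occupancy state does not, and the difference is worth almost the whole reward range.

After related work (Section 2) and background (Section 3), Section 4 states the main theorem and builds the game. Player 2 must recite the run of an automaton, and a false statement triggers a hidden alarm. Noise soon erases the alarm from the state. Section 5 shows that player 1 can nevertheless preserve it, and be paid for it, forever. Section 6 derives the three results.

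## 2 Related Work

**Solving zs-POSGs.** The occupancy approach of [3] has been developed into solvers that return safe strategies [7, 8]. Their guarantees concern a finite or truncated horizon. We study what happens as this horizon grows.

**Long-Run Values.** Ziliotto [19] showed that limit values need not exist in general, and Madani et al. [12] that long-run values cannot be approximated, even with one player. Both constructions use transitions of probability zero. On the positive side, Yamamoto [18] proved invariance with respect to the initial belief under public signals. The closest result to ours is by Chatterjee et al. [5, Theorems 3.2 and 3.7]. If actions and signals are public and the dynamics are primitive (in particular, strictly positive), then the uniform value exists, does not depend on the initial belief, and can be approximated. They also give a game without a uniform value under a weaker ergodicity condition, which allows zeros.

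Gensbittel et al. [11] showed that beliefs of arbitrarily high order can matter in one-shot zero-sum games. Their games grow with the order, whereas each of ours is a fixed finite game.

**Reliable Computation.** Our tools come from outside planning. Gács [10] proved that a one-dimensional cellular automaton with positive noise can remember a bit forever, using a hierarchy of simulations (see also Cirel'son [6]). Çapuni and Gács [4] built a noisy Turing machine along these lines, and we borrow their "feathering" of the head's turning points. We also use:

- majority restoration (von Neumann [17]);
- stacks authenticated by chained tags (Blum et al. [2]);
- check values on secret shares (Rabin and Ben-Or [14]); and
- randomized selection rules of the kind used in differential privacy (McSherry and Talwar [13]).

Finite-state referees that make competing players run a computation go back to Feige and Shamir [9].

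Two difficulties are specific to our setting. First, the only unbounded memory is the pair of private histories, and one of them belongs to an adversary who may discard it at any time. Second, neither player may learn the stored bit, since a player who could see it would retry until noise set it in their favor.

## 3 Background

As in [3], a zs-POSG has finite sets of states $\mathcal S$, actions $\mathcal A^i$ and observations $\mathcal Z^i$, dynamics $P^{z^1,z^2}_{a^1,a^2}(s'|s)$, a reward function $r$, and an initial belief $b_0$. Player 1 (she) maximizes and player 2 (he) minimizes. Both have perfect recall, and neither observes the rewards. We call the game **noisy** if

- after each stage, player $i$ sees both actions, in addition to $z^i$; and
- $P^{z^1,z^2}_{a^1,a^2}(s'|s)>0$ for all $s,a^1,a^2,s',z^1,z^2$.

Appending the actions to the observations gives a zs-POSG in the sense of [3]. In a noisy game, a player's belief over $\mathcal S$ is updated by strictly positive matrices, so it forgets $b_0$ geometrically [15].

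Stages are numbered from 1. For a horizon $H\le\infty$ and $\gamma\in(0,1]$ with $h=\sum_{t=1}^H\gamma^{t-1}<\infty$, let $V^*_{H,\gamma}(s)$ be the value when $b_0$ is concentrated on $s$. The normalized values are $v_H=V^*_{H,1}/H$ and $v_\gamma=(1-\gamma)V^*_{\infty,\gamma}$. The *limit value* is their limit, when it exists. A *uniform value* must moreover be guaranteed, up to any margin, by strategies that do not depend on the horizon.

**Tapes.** Cell $x\in\mathbb Z$ of a tape lies between boundaries $x$ and $x+1$. A head starts at boundary 0. At each step it *crosses* one cell, which it reads and rewrites. The *writer* $w(t)$ of step $t$ is the previous step that crossed the same cell. If there is none, the cell is *blank* and $w(t)=0$.

**Sweeping Automata.** A *sweeping automaton* $\mathcal M$ has finitely many states $p$, each with a direction and an output $\omega(p)\in\{0,1\}$. It has a finite set $\Lambda$ of at least two labels, and blank cells have label $\square\in\Lambda$. At each step it crosses a cell in the direction of its state. From the state and the label read, it computes a new state and a new label other than $\square$. It reverses direction exactly after crossing a blank cell. We write $\omega_t$ for its output at step $t$. By marking the position of a simulated head, such an automaton can simulate $n$ steps of a Turing machine in between $n$ and $O(n^2)$ steps.

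## 4 From Automata to Noisy zs-POSGs

Here is the main result. This section (i) constructs the game and (ii) proves the upper bound.

**Theorem 1** (Proof in Sec. 6.1). *Given a sweeping automaton $\mathcal M$ and a rational $\epsilon\in(0,1)$, one can compute a noisy zs-POSG, with rational dynamics, rewards in $\{0,1\}$, and two states $s_0,s_1$, such that, for all $H$ and $\gamma$,*
$$\sum_{t=1}^H\gamma^{t-1}(\omega_t-\epsilon)-2\;\le\;V^*_{H,\gamma}(s_0)\;\le\;\sum_{t=1}^H\gamma^{t-1}(\omega_t+\epsilon),$$
$$V^*_{H,\gamma}(s_1)\;\ge\;(1-\epsilon)h-1 .$$
*Each bound is guaranteed by one strategy, independent of $H$ and $\gamma$.*

### 4.1 Leaving a Tape with the Players

We describe the dynamics as the work of a referee, whose memory is the state. A *unit* is a device through which the referee uses a tape that is kept by the players.

Fix a prime $q\ge16|\Lambda|$ and disjoint sets $K,K'\subset\mathbb F_q$ of size $(q-1)/2$. A *tag* is $\emptyset$, or $\square$, or a triple in $(\Lambda\setminus\{\square\})\times K'\times\mathbb F_q$. The *content* of a cell is a tag and four bits, coded injectively in $\mathbb F_q^3$. The *null* content is $(\emptyset,0000)$.

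**Writing.** To write label $\ell$ and content $c$, the referee draws $Y\in\mathbb F_q^8$, $k\in K$ and $\kappa\in K'$ uniformly. Let $Y(\xi)=\sum_{i=0}^7Y_i\xi^i$. Player 2 observes the *share* $Y$. Player 1 observes the share $X=(x,\sigma,k,v)$, where
$$x=c+(Y_3,Y_4,Y_5),\qquad \sigma=Y_7+\sum_{i=1}^3x_iY_6^{\,i},\qquad v=Y(k).$$
The *true tag* of the cell is $(\ell,\kappa,Y(\kappa))$. The true tag of a blank cell is $\square$.

**Reading.** Player 2 publicly announces a label $\ell'$, and the players privately submit shares $X'=(x',\sigma',k',v')$ and $Y'$.

- If $\ell'=\square$, the content read is $(\square,0000)$.
- Otherwise it is $x'-(Y'_3,Y'_4,Y'_5)$, provided that this vector codes a content and
$$\sigma'=Y'_7+\sum_{i=1}^3x'_i\,(Y'_6)^i.\tag{1}$$
- In all other cases it is null.

Player 1 also observes a *report*, equal to 1 if $\ell'\ne\square$ and $Y'(k')\ne v'$, and to 0 otherwise.

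**Moving.** The unit stores one tag for each side of the head. When the head moves, the tag ahead is the *front* tag and the other is the *rear* tag. The referee does the following.

1. It reads the cell ahead. Player 2 supplies a label and a share for both adjacent cells, and only those for the cell ahead are used.
2. It computes an *alarm* bit. The alarm is 0 if the front tag is $\emptyset$, or if the front tag and $\ell'$ both equal $\square$, or if the front tag has the form $(\ell',\kappa,Y'(\kappa))$. Otherwise it is 1.
3. It rewrites the cell, with the rear tag in its content.
4. It replaces the rear tag by the true tag of the new cell, and the front tag by the tag just read.

**Private Messages.** At each stage, the referee draws a uniform *pad* for each player, stores it, and shows it to that player. At the next stage, the player's action contains her or his message plus the pad, and the referee subtracts the stored pad. Addition is componentwise, in $\mathbb F_q$ for field elements and in a cyclic group for other components.

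**Noise.** To *scramble* a quantity is to add an independent uniform element to it. Player 1's observations of her share, her report and her pad are each scrambled with probability $1/q$. After each stage, the unit also suffers a *shock* with probability $1/q$. A shock scrambles both stored pads. It makes the rest of the unit's state *null* (all bits 0, everything else $\emptyset$) with probability $1-1/q$, and uniformly random otherwise. A stage is *shocked* if a shock immediately precedes it. All these draws are independent.

### 4.2 The Game

The game runs two units in parallel, with independent randomness.

**The Clock Unit.** This unit also stores an *expected state* (a state of $\mathcal M$, or $\emptyset$) and its alarm from the previous stage. Player 2 publicly announces a state $p'$, which determines the direction of the move. The alarm is also set to 1 if the expected state is neither $\emptyset$ nor $p'$. The transition of $\mathcal M$ on $(p',\ell')$ gives the label to write and the next expected state. The four bits written are 0.

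**The Memory Unit.** This unit also stores eight one-bit *registers*, and always writes the same non-blank label. Player 1 chooses the direction publicly. Her private message includes a register to *display* and an *instruction*. The instruction maps

- 14 inputs: the registers, the four bits read, and two *sources*, to
- 12 outputs: the new registers and the four bits to write.

Each output is the majority of three inputs of her choice. Repetitions are allowed, so she can copy. The first source is the memory unit's alarm at this stage. The second is the alarm stored in the clock unit.

**Rewards and Initial States.** The reward is the maximum of $\omega(p')$ and the displayed bit. In $s_0$, the tags are $\square$, the expected state is the initial state of $\mathcal M$, and all pads and bits are 0. State $s_1$ is the same, except that the stored alarm is 1.

This game is noisy. Player 2's observation is uniform, and the noise can turn player 1's observation and the next state into arbitrary values.

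### 4.3 Honest Play

Player 2 is *honest* if he announces the true states and labels, and submits the shares he received.

**Lemma 1** (Proof in App. A.1). *Suppose that the game starts in $s_0$ and player 2 is honest. Against any strategy of player 1, at each stage, the displayed bit equals 1 with probability at most $1/\lfloor q/3\rfloor$.*

Noise and forgeries do create some ones. But player 1 cannot locate them, and majority gates cannot collect them.

## 5 Holding a Bit Forever

We now show that player 1 can display forever a 1 that she has loaded from the second source. She *marks* a stage when she wishes to load at that stage. Her rule for marking may use her own coins and what she has seen of the clock unit.

Player 2 can destroy the stored bit by submitting wrong shares. But he then triggers an alarm, which is another 1. Player 1 will run a hierarchy of simulated memory units, in which each level corrects sparse damage and recovers from heavy damage by fetching such an alarm from the level below.

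### 5.1 Flags and Faults

Player 1 always submits the share she observed for the cell being crossed. She uses her pads only to encrypt, and moves the memory head in a fixed way.

Fix a strategy of player 2, and **condition from now on on his view**, *i.e.*, on his observations, his coins and all actions. This view is independent of the keys $k,\kappa$, of the noise, and of her coins (App. A.2). His announcements and submitted shares thus become constants.

After each stage, she gives it a *flag*. The flag is *failed* if the announced label is wrong, or if the cell is not blank and she observes report 1. Otherwise it is *ok*. A third flag, *crashed*, will appear at higher levels.

A stage is *faulty* if one of the following holds:

- it is shocked;
- her pad for this stage, her share of the crossed cell, or the report was scrambled; or
- $Y'\ne Y$, but $Y'-Y$ vanishes at a key $k$ or $\kappa$ of the crossed cell.

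She knows the flags, but not the faults. Step 0 counts as ok and not faulty.

Let $t$ cross cell $x$ rightwards; here and below, the other direction is symmetric. The *custody* $\mathcal C(t)$ consists of $w(t)$ and the crossings of $x-1$ between $w(t)$ and $t$. These are the steps that handle the tag of $x$. We call $t$ *clean* if no step of $\mathcal C(t)$ is crashed, and no step of $\mathcal C(t)$ with the direction of $t$ is failed.

**Lemma 2** (Proof in App. A.2). *The pairs (flag, faultiness) of the stages are independent, and each stage is faulty with probability at most $40/q$. A non-faulty ok stage reads the content that was written. If $t$ is failed and clean, and no stage of $\mathcal C(t)\cup\{t\}$ is faulty, then the alarm at $t$ is 1.*

### 5.2 Moving the Head

A head motion is *feathered* if, during any period in which a cell is not crossed, each neighbor of that cell is crossed at most four times. Then $|\mathcal C(t)|\le5$.

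Section 5.5 gives a program that uses a fixed number $S$ of sweeps and a fixed number of variables. Let $d=8\cdot243$ and $m=d+4(S+2)$. Choose $Q$ so that $Q-2m$ exceeds both 24 and the number of variables. Divide the tape into *blocks* $[iQ,(i+1)Q)$. The *core* of a block is what remains after removing $m$ cells at each end. The *register area* of boundary $iQ$ is $[iQ,iQ+d)$.

To *refine* a feathered motion, replace each crossing of cell $i$ by the following *sub-steps* over block $i$.

- The head starts at one end of the block and keeps its current heading (initially rightwards).
- It makes $S+1$ or $S+2$ turns, the last of which sends it in the direction of the crossing. It then stops at the other end of the block.
- Count the turns made on the right side of block $i$ since the last step over block $i+1$, or since the start. The $r$-th is made at boundary $(i+1)Q+m-r$. Turns on the left side are placed symmetrically.

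Feathering gives $r\le4(S+2)$. Hence each *full sweep*, between two turns of the same step, covers the block and both its register areas. The moves before the first turn form the *first sweep*. A step has at most $T=3Q(S+3)$ sub-steps.

A sub-step $s$ of step $n$ is *recent* if $n=1$ or if $w(s)$ belongs to step $n-1$ or $n$. Otherwise it is *old*.

**Lemma 3** (Proof in App. A.3). *There is an infinite feathered motion equal to its own refinement. In it:*

*(a) the core of a block is crossed only in steps over that block;*

*(b) an old sub-step of $n$ belongs to the first sweep, has the direction of $n$, and avoids the register area at which $n$ starts; and*

*(c) if $w(n)\ge1$, the cell of each old sub-step of $n$ was crossed during step $w(n)$.*

Player 1 uses this motion. Stages are the *level-0 steps*. Level-$j$ steps are the sub-steps of *level-$(j+1)$ steps*. The steps of each level, numbered from 1, follow the same motion, so $w$ and $\mathcal C$ are defined at every level.

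### 5.3 Flags at Higher Levels

Fix $\eta\le1/(32T^3)$, assume $40/q\le\eta^2$, and let $\eta_j=2^{-j}\eta$.

Player 1 *masks* each level-$j$ step independently with probability $\eta_j$. Its *masked flag* is then uniform on $\{\text{ok},\text{failed},\text{crashed}\}$. For other steps, the masked flag is the true flag.

A sub-step is an *incident* if it is crashed, or failed and recent. It is an *old failure* if it is failed and old. A level-$(j+1)$ step is flagged

- *crashed* if the masked flags of its sub-steps show at least three incidents;
- otherwise *failed* if they show at least three old failures; and
- otherwise *ok*.

It is *faulty* if at least three of its sub-steps are masked or faulty. Everywhere else, incidents and failures refer to true flags.

**Lemma 4** (Proof in App. A.4). *Let $n$ be a non-faulty step of level at least 1.*

*(a) If $n$ is crashed, it contains an incident. If it is failed, it contains an old failure.*

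*(b) If $n$ is not crashed, at most 4 of its sub-steps are incidents or faulty. If it is ok, at most 6 are not ok or faulty.*

*Moreover, let $\mathcal U_j$ consist of the masked flags of all levels $\ge j$. It determines the flags of all levels $>j$, and each level-$j$ step is faulty with probability at most $3\eta_j$ given $\mathcal U_j$.*

The last statement is the purpose of masking. Higher levels will decide which lower-level steps to rely on. Without masks, player 2 could keep a count just below its threshold, so that the steps selected are precisely the faulty ones.

### 5.4 Tracking the Evidence

At any level, an *event* is a non-crashed step that either follows a crashed step, or is failed and clean. These are the steps at which player 1 expects the first source to be 1. The *age* of a step measures how far such a 1 must travel to reach it:
$$\mathrm{age}(t)=\begin{cases}\infty&\text{if $t=0$ or $t$ is crashed,}\\0&\text{if $t$ is an event,}\\1+\mathrm{age}(t-1)&\text{if $t$ is any other failed step,}\\1+\min\{\mathrm{age}(t-1),\mathrm{age}(w(t))\}&\text{if $t$ is any other ok step.}\end{cases}$$
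Let $L=15T$. The next lemma says that damage leaves evidence of bounded age.

**Lemma 5** (Proof in App. A.5). *Let $s$ be a sub-step of $n$. Suppose that either (a) $s$ is an incident, or (b) $s$ is an old failure, $n$ is clean, and no step of $\mathcal C(n)$ is faulty. Then $\mathrm{age}(t)\le L$ for every non-crashed step $t$ of the level of $s$ with $s\le t\le s+3T$.*

### 5.5 The Strategy

Each level operates a memory unit, which is real at level 0 and simulated above. A level-$(j+1)$ step $n$ is *marked* if step $n-1$ contains a marked sub-step.

**Bookkeeping.** At every level, the instruction of step $t$ maintains the following bits.

- $\mathsf{ev}(t)$, the evidence. The triple ($\mathsf{ev}(t-1)$, $\mathsf{ev}(w(t))$, first source) is copied into three registers and three bits of the cell. Once she knows the flag of $t$, she names $\mathsf{ev}(t)$ the component that realizes $\mathrm{age}(t)$. Ties and infinite ages are settled by a fixed rule.
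- $\mathsf{in}(t)$, the loaded bit, in one register. It copies the second source if $t$ is marked. Otherwise it copies the first source if $t-1$ is crashed, and $\mathsf{in}(t-1)$ if not.
- $\mathsf{top}(t)$, in one register. It copies $\mathsf{top}(t-1)$, except when refreshed from the level above.

Let $\mathsf{out}(t)$ be $\mathsf{ev}(t)$ if $\mathrm{age}(t)\le L$. Otherwise, let it be $\mathsf{in}(t)$ if a step of $[t-L,t]$ is marked, and $\mathsf{top}(t)$ if not. At stage $t+1$ she displays the level-0 bit $\mathsf{out}(t)$.

**Simulation.** There remain three *work registers* and one *work bit* per cell. Level $j$ uses them to simulate level $j+1$. Each level-$(j+1)$ bit has $243=3^5$ copies, stored as level-$j$ work bits. The bits of a cell lie in the core of its block. The registers lie in the register area of the current boundary. Scratch variables lie in the core.

A majority gate on variables takes two full sweeps: one collects the operands in the work registers, and the next writes the result. All other work bits are copied unchanged. Nothing is computed in the first sweep. The full sweeps of step $n$ run the following program.

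1. **Lift.** Make five sweeps. In each, with $t'$ its first sub-step, copy $\mathsf{ev}(t')$ and $\mathsf{in}(t')$ to work registers, then write 243 copies of each into variables reserved for this sweep. Select the first sweep whose flags are all ok, or the first of the five if there is none. Its two groups of copies are the first and second *sources* of $n$, and its $t'$ is the *lifting time* of $n$.
2. **Compute.** Produce each copy of each output of $n$'s instruction with gates and scratch variables of its own. To do so, decode each of the three operands by a depth-5 tree of majority gates, and take the majority of the results. When all copies have been computed, move them to their places.
3. **Relay.** Decode $\mathsf{out}(n-1)$ from the starting register area in the same way, and copy the result to the level-$j$ register $\mathsf{top}$.

This defines a strategy. Indeed, the instruction of a step depends only on earlier flags, on marks known when the step begins, and on the instruction of the enclosing step. The recursion over levels ends because the first step of each level does no simulation work.

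At level 0, call a bit *good* if it equals 1. At level $j+1$, an output is *good* if at most 12 of its copies are not good at the end of the step. A source is *good* if all its copies are good at the end of the selected sweep.

**Lemma 6** (Proof in App. A.6). *In a non-faulty, non-crashed step of any level, an output is good whenever two of its three operands are good. Here, operands read from the cell do not count if the step is failed.*

### 5.6 Reliability

**Theorem 2.** *There is an absolute constant $C$ with the following property. Condition on player 2's view, on the evolution of the clock unit, and on the marks. Suppose that there is a last marked stage $\tau$, and that the second source at stage $\tau$ is 1. Then, for every $t\ge\tau$, the bit displayed at stage $t+1$ is 1 with probability at least $1-C\eta$.*

*Proof.* The conditioning does not affect the memory unit's keys, its noise, or the masks. Let $\tau_j$ be the last marked step of level $j$. Thus $\tau_{j+1}$ follows the step containing $\tau_j$.

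For a step $s$, let $N(s)$ be the set of steps reached from $s$ by at most $L+5$ moves of the form $u\mapsto u-1$ or $u\mapsto w(u)$. Then $|N(s)|\le2^{L+6}$. The custody of any step is reached from it in at most five such moves (App. A.2).

We trace the displayed bit up the hierarchy and then down to a source.

*Going up.* Let $t_0=t$. As long as $t_j-\tau_j>L$, let $n$ be the level-$(j+1)$ step during which $\mathsf{top}$ was last refreshed, up to time $t_j$, and put $t_{j+1}=n-1$. Then $\tau_{j+1}\le t_{j+1}<t_j$. This deterministic sequence ends at a level $J$ with $0\le t_J-\tau_J\le L$.

Suppose that $j<J$, that $t_j$ is not crashed, that $\mathrm{age}(t_j)>L$, and that $N(t_j)$ and $N(t_{j+1})$ contain no faulty step. At most $3T$ level-$j$ steps run from the beginning of $t_{j+1}$ to $t_j$. None is faulty and, by Lemma 5(a), none is an incident. By Lemma 4(a), $t_{j+1}$ is not crashed. By Lemma 3(b), old failures do not affect the relay. Hence $\mathsf{out}(t_j)=\mathsf{top}(t_j)$ is good if $\mathsf{out}(t_{j+1})$ is.

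*Going down.* Call a *claim* either

- a bit $\mathsf{ev}(s)$ with $\mathrm{age}(s)\le L$, or
- a level-$j$ bit $\mathsf{in}(s)$ with $s$ not crashed and $0\le s-\tau_j\le L$.

Each claim has an *origin* $e$. For $\mathsf{ev}(s)$, it is the event reached by following the components that realize the ages. For $\mathsf{in}(s)$, it is the last step of $[\tau_j,s]$ that equals $\tau_j$ or follows a crashed step. The claimed bit is copied from a source of $e$, along at most $L$ moves through non-crashed steps. There are two cases.

- The claim is $\mathsf{in}(s)$ and $e=\tau_j$. The source is the second one. If $j\ge1$, the *child* of the claim is $\mathsf{in}(t')$, where $t'$ is the lifting time of $e$.
- Otherwise $e$ is an event, and the source is the first one. If $j\ge1$, the child is $\mathsf{ev}(t')$.

Suppose that $N(s)$, which contains $\mathcal C(e)\cup\{e\}$, has no faulty step. By Lemma 6, the claimed bit is good if its source is. At level 0 the source is good, by hypothesis in the first case and by Lemma 2 in the second.

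At a level $j\ge1$, Lemma 4(b) and Lemma 3(b) show that one of the five lifting sweeps of $e$ is entirely ok. The child is then a claim:

- In the first case, $0<t'-\tau_{j-1}\le2T$.
- In the second case, Lemma 4(a) gives either an incident in $e-1$, or an old failure in the clean step $e$. Lemma 5 then gives $\mathrm{age}(t')\le L$.

If, in addition, no sub-step of $e$ is faulty, then the source is good whenever the child is.

*The probability of a fault.* For $i<J$, define a level-$(i+1)$ step $e_{i+1}$ as follows. Take the least $j>i$ such that $\mathrm{age}(t_j)\le L$ or $j=J$. Starting from $\mathsf{out}(t_j)$, pass to children down to level $i+1$, and take the origin. Leave $e_{i+1}$ undefined if one of these bits is not a claim. This uses only flags of levels $>i$, so $\mathcal U_i$ determines $e_{i+1}$.

For $i\le J$, let $W_i$ be the union of $N(t_i)$ and, if $e_{i+1}$ is defined, of the sets $N(s)$ over its sub-steps $s$. Then $W_i$ is determined by $\mathcal U_i$, and has at most $(T+1)2^{L+6}$ elements. By Lemmas 2 and 4, the probability that stage $t+1$ or some step of some $W_i$ is faulty is at most
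$$\eta^2+\sum_{i\ge0}3\eta_i\,(T+1)\,2^{L+6}\le C\eta .$$

Suppose that none is faulty. Since $t_0$ is not crashed, we can go up to the first level $j$ with $\mathrm{age}(t_j)\le L$ or $j=J$. There, $\mathsf{out}(t_j)$ is a claim. Going down from it uses only steps in the sets $W_i$, so it is good. Hence $\mathsf{out}(t_0)$ is good, and it is displayed. ∎

## 6 Properties of $V^*$

### 6.1 Enforcing the Automaton

It remains to choose the marks. Player 1 knows the true run of $\mathcal M$. Let $t^*\le\infty$ be the first stage at which player 2 announces a false state, or a false label for the crossed clock cell. She learns $t^*$ when that stage ends.

If the state is false, she marks stage $t^*+1$. A false label needs more care, because player 2 may first have destroyed the front tag with a run of wrong shares. She must then load the alarm from the start of such a run, although she sees the runs only through noise.

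She therefore flags the stages of the clock unit as in Section 5.1. Fix $\beta>1$. In each sweep of $\mathcal M$, the first stage has weight 1, and the later weights are given by
$$u_{i+1}=\begin{cases}\beta u_i&\text{if stage $i$ is ok,}\\u_i/\beta&\text{if stage $i$ is failed.}\end{cases}$$
After each stage $i\le t^*$ at which the true state was announced, she marks stage $i+1$ with probability $u_i/\sum_{s\le i}u_s$, the sum being over the current sweep. She marks no stage after $t^*+1$.

**Lemma 7** (Proof in App. A.7). *Given any view of player 2 with $t^*<\infty$, the second source at the last marked stage is 1 with probability at least $1-2/\beta-280\beta^2/q$.*

*Proof of Theorem 1.* Take $\eta\le1/(32T^3)$ with $C\eta\le\epsilon/2$, and $\beta=8/\epsilon$. Take a prime $q\ge16|\Lambda|$ with
$$40/q\le\eta^2,\qquad280\beta^2/q\le\epsilon/4,\qquad1/\lfloor q/3\rfloor\le\epsilon .$$

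From $s_0$, an honest player 2 keeps the expected reward of stage $t$ at most $\omega_t+\epsilon$, by Lemma 1.

For the lower bound, let player 1 play as above, and condition on player 2's view. For $t<t^*$, the reward is at least $\omega_t$. For $t\ge t^*+2$, Lemma 7 and Theorem 2 show that it is 1 with probability at least $1-\epsilon$. The expected reward is thus at least $\omega_t-\epsilon$ at all but two stages.

From $s_1$, she marks stage 1 only. By Theorem 2, the expected reward is at least $1-\epsilon$ at every later stage. ∎

### 6.2 Consequences

Fix a rational $\epsilon\in(0,1/2)$.

**Corollary 1.** *There is a noisy zs-POSG with $V^*_{H,\gamma}(s_0)\le\epsilon h$ and $V^*_{H,\gamma}(s_1)\ge(1-\epsilon)h-1$ for all $H$ and $\gamma$.*

*Proof.* Take $\omega_t=0$ for all $t$. ∎

For rewards in $[0,1]$, Buffet et al. [3] prove that $V^*$ is $(h/2)$-Lipschitz in 1-norm. Corollary 1 forces a constant of at least $((1-2\epsilon)h-1)/2$. Their constant is thus asymptotically optimal even among noisy games.

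**Corollary 2.** *There is a noisy zs-POSG with*
$$\liminf_{H\to\infty}v_H(s_0)\le\epsilon\qquad\text{and}\qquad\limsup_{H\to\infty}v_H(s_0)\ge1-\epsilon,$$
*and likewise for $v_\gamma(s_0)$ as $\gamma\to1$. It has neither a limit value nor a uniform value.*

*Proof.* Simulate a Turing machine that flips an output bit at steps $n_1<n_2<\cdots$ with $n_{k+1}\ge n_k^3$. Then $\omega_t$ flips at stages $t_k$ with $t_{k+1}/t_k\to\infty$. Let $H$, or $1/(1-\gamma)$, equal $\lfloor\sqrt{t_kt_{k+1}}\rfloor$. The normalized weight of the stages in $[t_k,t_{k+1})$ tends to 1, and Theorem 1 applies. ∎

**Corollary 3.** *No algorithm distinguishes the noisy zs-POSGs with $\limsup_Hv_H(s_0)\le\epsilon$ from those with $\liminf_Hv_H(s_0)\ge1-\epsilon$. This remains true for $v_\gamma$, and under the promise that the favored player secures the bound with a single strategy.*

*Proof.* Given a Turing machine, let $\mathcal M$ output 0 until the machine halts, and 1 afterwards. By Theorem 1, such an algorithm would decide the halting problem. ∎

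## 7 Discussion

Strictly positive dynamics do not make the long-run value of a zs-POSG exist, ignore the initial belief, or be approximable. Private observations alone are responsible. If the pair $(z^1,z^2)$ is made public in any of our games, then all three properties hold by [5].

For planning, this rules out any effective compression of occupancy states into a finite stochastic game whose normalized value is accurate at all horizons. The limit value of that game could be approximated [16], contradicting Corollary 3. Guarantees of this kind need an assumption beyond mixing of the state and stability of beliefs.

Our games have size polynomial in $|\mathcal M|$ and $1/\epsilon$, but with very large constants and small noise. We do not know how small an example can be.

The proof also relies on exactly observed actions, and on observations that reveal nothing about the stored bit. Whether the results persist when actions too are seen through noise, or on an open set of dynamics, remains open.

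## A Appendix

### A.1 Honest Play

*Proof of Lemma 1.* Let $G$ be the record of player 1's observations and coins, all actions, the occurrences of shocks and scrambles, and the offsets added to her observations and to her stored pads. It determines her shares as issued, and her messages as decoded by the referee. It does not say which shocks gave a null state.

Player 2's encrypted messages are uniform and independent of his shares, except for the fixed first one. We may therefore ignore his pads. The referee receives $Y'=Y$ at an unshocked stage, and an independent uniform $Y'$ at a shocked one.

Call a stage of a unit *disturbed* if it is shocked, or if the cell is not blank and $(x',\sigma')\ne(x,\sigma)$. This is determined by $G$. A disturbed stage is *lucky* if the preceding shock gave a non-null state, or if the cell is not blank and (1) holds.

*Luck is rare given $G$.* When a cell is written, $X$ and $(\kappa,Y(\kappa))$ are uniform and independent of the past. Given them and the past, $Y_6$ is uniform. Given also $Y_3,\dots,Y_7$, the value $Y(k')$ is uniform for each $k'\in K\setminus\{k\}$, because $Y_0,Y_1,Y_2$ are uniform and $k,k',\kappa$ are distinct. Nothing else depends on $Y$ until the cell is read, which happens at most once. We may thus postpone drawing the rest of $Y$ until then.

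Reveal the play in order, and consider the reading of a non-blank cell.

- At a shocked stage, the report is 0 with probability $1/q$. Independently, (1) holds with probability $1/q$.
- At an unshocked stage, the report is determined by $G$ if $k'=k$, and is otherwise 0 with probability $1/q$. In both cases it is independent of $Y_6$. If the stage is disturbed, then (1) is a nontrivial equation of degree at most 3 in $Y_6$.

Hence, given the whole past, the law of each new entry of $G$ depends only on the earlier entries of $G$. Given the past and the report, a stage is lucky with probability at most $3/q$. By the first fact, this bound survives conditioning on all of $G$.

Put $R=\lfloor q/3\rfloor$. Conditionally on $G$, we can therefore attach independent uniform variables $U\in\{1,\dots,R\}$ to the stages of both units, in such a way that $U=1$ at every lucky stage.

*Majorities do not collect luck.* The following coloring is a form of the biased Erdős–Ko–Rado bound [1]. Give each bit and tag a color in $\{0,\dots,R\}$.

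- Initial data, freshly computed true tags, constant bits, and blank contents have color 0.
- At a disturbed stage, the content read takes that stage's color $U$. At a shocked stage, so does the unit's state.
- A copy keeps its color. An alarm has the color of the front tag.
- A majority has the color shared by two operands, or 0 if there is none.

By induction, every bit equal to 1 has color 1. So does every tag that is neither $\emptyset$ nor the true tag of the cell it stands for. Indeed, an unlucky disturbed stage reads a null or blank content, and an unlucky shock leaves a null state. At an unshocked stage, the alarm of an honest player 2 can only come from a wrong front tag.

Given $G$, the rules are symmetric in the colors $1,\dots,R$. The displayed bit therefore has color 1 with probability at most $1/R$. ∎

### A.2 Flags and Faults

**The View of Player 2.** Fix all randomness except player 1's pads. Each of her encrypted messages, after the fixed first one, is a fresh uniform pad plus a quantity that depends only on earlier pads. These encrypted messages are thus independent and uniform, whatever the fixed randomness. Player 2's view is a function of them, of his shares and pads, and of his coins. It is therefore independent of the keys, the noise, and her coins.

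**The Structure of Custodies.** Let $t$ cross $x$ rightwards. List $\{t\}\cup\mathcal C(t)$ as
$$t=c_0>c_1>\dots>c_r=w(t).\tag{2}$$
A step that starts at boundary $x$ directly follows a step that ends there, or step 0. Hence $c_{i+1}=c_i-1$ for even $i<r$. For odd $i<r$, step $c_i$ crosses $x-1$ rightwards and $c_{i+1}=w(c_i)$.

*Proof of Lemma 2.* The report does not involve the content of the cell. Given the view, the flag and faultiness of $t$ thus depend only on

- the shock before $t$ and its offsets on the pads;
- the scrambling of her pad for $t$, of her share of the cell written at $w(t)$, and of the report at $t$; and
- the keys of that cell.

These families are disjoint for distinct stages, which gives independence. A nonzero polynomial of degree at most 7 has at most 7 roots. So $t$ is faulty with probability at most $4/q+28/(q-1)\le40/q$.

At a non-faulty stage, both messages are decoded as sent, and her share is the one issued. If the stage is ok, then player 2 supplied the right label and, for a non-blank cell, the right share. The content is then read correctly. If the stage is failed, then a true front tag triggers the alarm.

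Finally, follow (2) forwards in time. The true tag of $x$ enters the state at $w(t)$. If $x$ is blank, this tag is present initially or is produced by the first crossing of $x-1$. Each leftward crossing of $x-1$ stores it, and each rightward one reads it back. If $t$ is clean and these stages are not faulty, it is the front tag at $t$. ∎

### A.3 Moving the Head

*Proof of Lemma 3.* In a refinement, right-to-left turns inside block $i+1$ occur only in steps over block $i$. A turning point is reused only after a step over block $i+1$, which crosses all cells of that block. So, between two right-to-left turns at boundary $x+1$, cell $x+1$ is crossed. Five crossings of $x$ with no crossing of $x+1$ would include two such turns. With the symmetric statement, this shows that the refinement is feathered.

Refinement maps prefixes to prefixes, and the refinement of a single rightward step begins with a rightward step. Iterating from this step gives, in the limit, a feathered fixed point.

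Property (a) holds because a step reaches fewer than $m$ cells into the adjacent blocks.

For (b), let $n\ge2$ cross block $i$ rightwards. If $n-1$ crossed the same block, then all turning points of $n$ lie inside those of $n-1$, and no sub-step is old. Otherwise $n-1$ crossed block $i-1$ rightwards. It visited every cell of that block and of the register area at $iQ$. The first sweep of $n$ then runs rightwards to the outermost right turning point of $n$. Only this sweep can meet cells that were not visited during $n-1$ or earlier in $n$.

For (c), no step crosses block $i+1$ between $w(n)$ and $n$. The right turning points of $w(n)$ therefore lie beyond those of $n$. ∎

### A.4 Flags at Higher Levels

*Proof of Lemma 4.* At most two sub-steps of $n$ are masked or faulty. This gives (a). If $n$ is not crashed, at most two other sub-steps are incidents. If it is ok, at most two more are old failures. This gives (b).

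By induction on $j$, the pairs (flag, faultiness) of level $j$ are independent, since they depend on disjoint sets of sub-steps and masks. Also by induction, a level-$j$ step is faulty with probability at most $\eta_j^2$, because
$$\big(T(\eta_j+\eta_j^2)\big)^3\le8T^3\eta_j^3\le\eta_j^2/4=\eta_{j+1}^2 .$$
The collection $\mathcal U_j$ is a function of the level-$j$ masked flags and of independent masks. For the faultiness of a level-$j$ step, conditioning on $\mathcal U_j$ thus amounts to conditioning on its own masked flag. Each value of that flag has probability at least $\eta_j/3$. The conditional probability is therefore at most $3\eta_j$. ∎

### A.5 Tracking the Evidence

*Proof of Lemma 5.* For $s\le t$ with $t$ not crashed, the definition of age gives
$$\mathrm{age}(t)\le t-s\ \text{ if $s$ is crashed,}\qquad\mathrm{age}(t)\le\mathrm{age}(s)+t-s\ \text{ otherwise.}\tag{3}$$
It thus suffices to prove $\mathrm{age}(s)\le4(2T+1)$ when $s$ is failed.

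Call a non-crashed step *lost* if it is failed or its writer is crashed. A *trail* from $s$ is a sequence of lost steps with the direction of $s$, the first in $\mathcal C(s)$ and each later one in the custody of its predecessor. If $s$ crosses $x$ rightwards, these steps cross $x-1,x-2,\dots$. They and their nonzero writers lie strictly between $w(s)$ and $s$. Let $D(s)$ be the greatest length of a trail.

We first show, by induction on $D(s)$, that every lost step satisfies
$$\mathrm{age}(s)\le4(D(s)+1).$$
If $s$ is an event, there is nothing to prove. Otherwise $s$ is not clean. In the list (2) for $s$, take the least $i\ge1$ such that $c_i$ is crashed, or is failed and has the direction of $s$. All earlier links of the list may be used in the recursion defining age. There are three cases.

- If $i$ is odd and $c_i$ is crashed, then $c_{i-1}$ is an event, and $\mathrm{age}(s)\le4$.
- If $i$ is odd and $c_i$ is failed, then $c_i$ is lost.
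- If $i$ is even, then $c_i=w(c_{i-1})$ is crashed, and $c_{i-1}$ is lost.

In the last two cases, the lost step starts a trail from $s$ and is at most three links away. The induction hypothesis applies to it.

It remains to show $D(s)\le2T$. In case (a), $s$ is recent, so $D(s)\le s-w(s)\le2T$.

In case (b), let $n$ cross block $i$ rightwards. By Lemma 3(b), $s$ is also rightward. Suppose that some trail from $s$ has length $2Q$. It then contains a lost sub-step at each cell of the core of block $i-1$. Each of these is failed or has a crashed writer. We obtain at least 25 distinct sub-steps in that core, each of them either crashed, or failed and rightward.

All of them come after $w(s)$. By Lemma 3(a) and (c), they belong to the steps of $\mathcal C(n)$ over block $i-1$. There are at most four such steps, and none is faulty. The rightward ones are ok, as $n$ is clean, so each accounts for at most 6 sub-steps by Lemma 4(b). The leftward ones are not crashed, and their rightward sub-steps are recent by Lemma 3(b), so each accounts for at most 4. The total is at most 24, a contradiction. Hence $D(s)<2Q\le2T$. ∎

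### A.6 The Simulation

*Proof of Lemma 6.* At level 0, this follows from Lemma 2. Assume it at level $j$, and let $n$ be a non-faulty, non-crashed step of level $j+1$.

If $n$ is ok, at most 6 sub-steps are not ok or faulty. If $n$ is failed, we may disregard its non-faulty old failures. By Lemma 3(b), they precede all computation and miss the input registers. At most 4 sub-steps then remain that are not ok or faulty. Call these at most 6 sub-steps *bad*.

By induction, the other sub-steps preserve good bits and compute majorities properly. A bad sub-step can spoil only the work bit of the cell it crosses, and the work registers.

A good operand therefore has at most $12+6=18$ copies that are not good, at any time before it is overwritten. An undisturbed depth-5 majority tree has a good output unless at least $2^5=32$ of its inputs are not good. So a copy of the output is good unless a bad sub-step hits one of its own variables or gates.

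Each bad sub-step hits at most two such copies: the owner of the crossed variable, and the owner of the gate in progress. At most 12 copies are thus not good at the end of the step. ∎

### A.7 Enforcing the Automaton

*Proof of Lemma 7.* If the state announced at $t^*$ is false, then the loaded alarm is 1 unless stage $t^*$ or $t^*+1$ of the clock unit is shocked. This has probability at most $2/q$.

Otherwise, the clock head follows the true run of $\mathcal M$ through stage $t^*$, and $t^*$ is failed. Lemma 2 and its proof apply to these stages. We also call stage $t^*+1$ faulty if it is shocked.

Given the flags, the last marked stage is $i+1$ with probability
$$\pi_i=u_i\Big/\sum_{s\le t^*}u_s,$$
where $i$ and $s$ range over the stages of the last sweep up to $t^*$.

Call $i$ a *start* if it is failed, and either it is the first stage of the sweep or $i-1$ is ok. A start is clean. Indeed, apart from $i-1$, the only step of $\mathcal C(i)$ that can have the direction of $i$ is a crossing of a blank cell, and such crossings are ok before $t^*$. By Lemma 2, the alarm loaded from a start $i$ is 1 unless a stage of $\mathcal C(i)\cup\{i,i+1\}$ is faulty. This deterministic set has at most 7 elements.

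If $i$ is not a start, then either $i$ is ok, so that $i<t^*$ and $u_i=u_{i+1}/\beta$, or $i-1$ is failed and $u_i=u_{i-1}/\beta$. The stages that are not starts thus have total probability at most $2/\beta$.

Changing one flag multiplies all later weights by $\beta^2$, or all by $\beta^{-2}$. It therefore changes each $\pi_i$ by a factor of at most $\beta^2$. By the independence in Lemma 2, for all stages $i$ and $s$,
$$\Pr(i\text{ is selected and }s\text{ is faulty})\le\frac{40}{q}\,\beta^2\,\Pr(i\text{ is selected}).$$
Summing over $s\in\mathcal C(i)\cup\{i,i+1\}$ and over $i$ gives at most $280\beta^2/q$. ∎
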